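# THE COMPLEXITY OF THE EXACT STEPSIZE RULE IN THE GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case cost of one exact search along the projection arc. Suppose that the gradient is $L$-Lipschitz, stepsizes are bounded by $c$, and the feasible set is accessed through projections. For $cL\ge80$ and $0<\varepsilon\le cL/80$, the number of projections needed to come within a factor $1+\varepsilon$ of the exact decrease is of order $(cL)^{3/2}/\varepsilon$ for convex objectives and $(cL)^2/\varepsilon$ for general ones. We also prove hardness on the explicit polytope of $N\times N$ doubly stochastic matrices, starting from its barycenter, with data encoded in binary. For strongly convex quadratics of unrestricted condition number, it is NP-hard to obtain even a fraction $2^{-N}$ of the exact decrease. Computing the exact stepsize remains NP-hard when all Hessian eigenvalues lie in $[1-2^{-N},1]$ and $c\ge2$. Thus, unless P = NP, one step of the method is harder than the convex program it is meant to solve.

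*Mathematics subject classification:* 90C30, 90C60, 65K05.

*Key words:* Gradient projection method, Exact stepsize rule, NP-hardness, Oracle complexity.

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $f:R^n\to R$ be continuously differentiable. The problem under study is

$$\min\{f(x)\mid x\in\Omega\}.\tag{1}$$

Write $P[\cdot]$ for the Euclidean projection onto $\Omega$. An iteration of the gradient projection method of Goldstein [6] and Levitin and Polyak [11] replaces the current point $x\in\Omega$ by a point of the projection arc

$$x(\alpha)=P[x-\alpha\nabla f(x)],\qquad\alpha\ge0.\tag{2}$$

Let $\Delta(\alpha)=f(x)-f(x(\alpha))$ be the resulting decrease. The Armijo rule [3] accepts the first trial stepsize whose decrease is sufficient. The exact rule, with a bound $0<c\le\infty$, asks for a stepsize that attains

$$\Delta^*=\sup\{\Delta(\alpha)\mid0\le\alpha\le c\}.\tag{3}$$

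For $\varepsilon>0$, we call an admissible stepsize $\alpha$ *$\varepsilon$-exact* if

$$\Delta^*\le(1+\varepsilon)\Delta(\alpha).\tag{4}$$

Convergence under exact searches goes back to McCormick and Tapia [13]; see also Phelps [15]. Taylor, Hendrickx and Glineur [17] found the worst-case rate for strongly convex objectives. Xiu, Wang and Kong [19] proved that, for finite $c$, the whole sequence converges when $f$ is convex, $\nabla f$ is Lipschitz and (1) is solvable. They attribute the limited use of the rule to the need to know the projection for every $\alpha$, and they leave open how $c$ should be chosen.

These analyses take a solution of (3) as given. If $f$ is convex and there are no constraints, bisection supplies one. With constraints the arc bends, and $\Delta$ need not be unimodal. The known procedures follow the arc piece by piece on special sets. Hager and Park [9] treated bounds with one linear equation, in order to solve graph partitioning problems. Van den Berg [2] treated weighted $\ell_1$ balls, and Gupta, Mortagy and Pokutta [8] treated cubes and simplices. To our knowledge, neither a hardness result for (3) nor a lower bound on its number of projections has appeared.

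This paper gives both. Theorems 3.1 and 3.2 find the optimal number of projections, up to absolute constants, for $cL\ge80$ and $\varepsilon\le cL/80$. The lower bounds hold for quadratics in $R^5$ and for randomized algorithms that may project arbitrary points. Theorems 3.3 and 3.4 show that full knowledge of $\Omega$ does not remove the difficulty, even on the assignment polytope. In particular, for a strongly convex quadratic it is NP-hard to tell whether one exact step removes almost all of the optimality gap or almost none of it. Problem (1) itself is then solvable in polynomial time [10].

Exponentially long paths are known for other parametric quadratic programs [5, 12], but the length of a path does not imply that searching it is hard. Disser and Skutella [4] encoded NP-hard problems in pivoting paths. The closest hardness result is that of Sugishita and Carvalho [16] for bilevel linear programs with one upper-level variable. As they do, we extract many truth values from one scalar by iterating a folding map. Their constraints, however, are designed for the reduction. Ours are those of the assignment problem, the metric is Euclidean, and one function must supply both the search direction and the criterion.

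We borrow two further ideas. The first is that a symmetric network with geometrically scaled layers acts almost as a feedforward network; see Xie and Seung [18]. The second is the $5\times5$ pattern with which González-Sanz, Nutz and Riveros Valdevenito [7] disproved monotonicity of supports in regularized optimal transport.

## 2. Some Lemmas

Put $g=\nabla f(x)$, $D(\alpha)=\langle g,x-x(\alpha)\rangle$ and $[r]_+=\max\{r,0\}$. Parts (i) and (iii) of the first lemma are contained in [19, Lemmas 2.1 and 2.2]. Part (ii) is the firm nonexpansiveness of $P$.

**Lemma 2.1.** *For $0<\alpha\le\beta$,*

- (i) $\|x(\alpha)-x\|^2\le\alpha D(\alpha)$;
- (ii) $\|x(\beta)-x(\alpha)\|^2\le(\beta-\alpha)(D(\beta)-D(\alpha))$;
- (iii) $0\le D(\beta)-D(\alpha)\le(\beta-\alpha)D(\alpha)/\alpha$.

The lower bounds on projections use an arc that runs for a long way inside a level set. Define

$$\varphi(r)=r/2\quad(0\le r\le2),\qquad\varphi(r)=\sqrt{r-1}\quad(r\ge2).$$

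This function is concave and continuously differentiable, with $0\le\varphi(r)\le r/2$ and $0<\varphi'\le1/2$. Also $r-\varphi(r)^2\le1$, with equality for $r\ge2$. Given $R>0$, put

$$\Gamma(r)=\big(r,\ \varphi(r),\ r-\varphi(r),\ r^2/R\big),\qquad A(r)=\langle\Gamma(r),\Gamma'(r)\rangle,\qquad\nu(r)=A(r)e_1-\Gamma(r),$$

and let $K\subset R^4$ be the convex hull of $\Gamma([0,R])$.

**Lemma 2.2.** *For $r\in[0,R]$ and $z\in K$, we have $0\le A(r)\le5R$ and*

$$\langle\nu(r),z-\Gamma(r)\rangle\le-(r/R)^2(z_1-r)^2.\tag{5}$$

*For every $\alpha\ge0$, the projection of $\alpha e_1$ onto $K$ lies in $\Gamma([0,R])$.*

*Proof.* The bounds on $A$ follow from $A(r)=r+\varphi\varphi'+(r-\varphi)(1-\varphi')+2r^3/R^2$. For $\bar r\in[0,R]$, let

$$b=\varphi(\bar r)-\varphi(r)-\varphi'(r)(\bar r-r)\le0.$$

Then $\Gamma(\bar r)-\Gamma(r)=(\bar r-r)\Gamma'(r)+(0,b,-b,(\bar r-r)^2/R)$. Since $\nu(r)$ is orthogonal to $\Gamma'(r)$,

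$$\langle\nu(r),\Gamma(\bar r)-\Gamma(r)\rangle=(r-2\varphi(r))b-(r/R)^2(\bar r-r)^2\le-(r/R)^2(\bar r-r)^2.$$

Taking convex combinations and using Jensen's inequality gives (5). Hence $A(r)e_1$ projects to $\Gamma(r)$. By continuity this covers every $\alpha\in[0,A(R)]$. For larger $\alpha$ the projection is $\Gamma(R)$, because $z_1\le R$ on $K$. □

The remaining lemmas prepare the hardness results. We first express satisfiability by a layered computation that has one real input and tolerates errors.

**Definition 2.1.** *A network consists of disjoint nonempty finite sets of nodes $V_1,\dots,V_{m+1}$ and the following data:*

- *symmetric integer weights $W_{ab}$, which vanish unless $a$ and $b$ lie in consecutive layers;*
- *integer biases $\theta_a$;*
- *input coefficients $\lambda_a\in\{0,\pm1\}$, which vanish outside $V_1$.*

*The nodes of $V_{m+1}$ are the outputs. We write $\omega$ for a positive integer with $\sum_b|W_{ab}|\le\omega$ and $|\theta_a|\le\omega$ for all $a$. With $V_0=\emptyset$, the target of $a\in V_l$ is*

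$$F_a(s,t)=\theta_a+\lambda_at+\sum_{b\in V_{l-1}}W_{ab}[s_b]_+.$$

*An $\eta$-run is a continuous map $t\mapsto s(t)$ on $[-2,2]$ such that $|s_a(t)-F_a(s(t),t)|\le\eta\|s(t)\|_\infty$ for all $a$ and $t$.*

**Lemma 2.3.** *From a 3-CNF formula with $m$ variables and $m'$ clauses, one can construct in polynomial time a network with $\omega=60+2m'$ such that every $\eta$-run with $\eta\le1/(1000m)$ has the following properties.*

- (i) *If the formula is satisfiable, then for some $t$ every output satisfies $s_a(t)\ge0$.*
- (ii) *If it is unsatisfiable, then for every $t$ some output satisfies $s_a(t)\le-1/2$.*

*Proof.* For $i\le m$, the layer $V_i$ contains six nodes $(i,\pm,k)$, $k=0,1,2$, with targets $\pm u_i-k$. Here

$$u_1=t,\qquad u_{i+1}=3-6\sum_\pm\big([s_{(i,\pm,1)}]_+-[s_{(i,\pm,2)}]_+\big).$$

The nodes $(i,\pm,0)$ represent the two literals of the $i$th variable. Each of these literals is also represented in $V_{i+1},\dots,V_m$, by a node whose target is the positive part of the signal of its previous representative. There is one output for each clause. Its target is $2\sum_b[s_b]_+-1$, where $b$ ranges over the representatives in $V_m$ of the literals of the clause. The stated $\omega$ is admissible.

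Fix a run and a value of $t$, and let $E=\eta\|s\|_\infty$. Define

$$T(u)=3-6\big([|u|-1]_+-[|u|-2]_+\big).$$

Then $|T|\le3$, with $T(\pm1)=3$ and $T(\pm2)=-3$. Copying a literal adds an error of at most $E$ per layer. Therefore

$$|u_{i+1}-T(u_i)|\le24E,\qquad\Big|s_a-\Big(2\sum[\pm u_i]_+-1\Big)\Big|\le7mE.\tag{6}$$

In the second inequality $a$ is an output, and the sum ranges over the literals of its clause, with their signs.

It follows that $|u_i|\le3+24E$, and that every signal is at most $19+151mE$ in absolute value. Since $mE\le\|s\|_\infty/1000$, we obtain $\|s\|_\infty\le23$ and $mE\le0.023$. Thus the two errors in (6) are less than $1$ and $1/2$, respectively.

For (i), let the signs $\xi_1,\dots,\xi_m$ describe a satisfying assignment. Suppose that $u_i$ takes every value in $[-2,2]$ on a compact interval $I_i$. This holds for $I_1=[-2,2]$. By continuity, there is a subinterval $I_{i+1}$ on which $1\le\xi_iu_i\le2$, with the values $1$ and $2$ attained at its endpoints. For $i<m$, (6) shows that $u_{i+1}$ again takes every value in $[-2,2]$ on $I_{i+1}$. On $I_{m+1}$ we thus have $\xi_iu_i\ge1$ for all $i$, so every output is positive by (6).

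For (ii), declare the $i$th variable true when $u_i(t)>0$. Some clause is then false. Its sum in (6) vanishes, so its output is at most $-1/2$. □

Let $B_N$ be the polytope of $N\times N$ doubly stochastic matrices, equipped with the Frobenius norm. Its barycenter $J$ has all entries equal to $1/N$. In the rest of this section $P$ projects onto $B_N$. By the Karush–Kuhn–Tucker conditions, a matrix $X\in B_N$ equals $P[Y]$ if and only if

$$X_{ij}=[Y_{ij}+\pi_i+\pi'_j]_+\quad\text{for some }\pi,\pi'\in R^N.\tag{7}$$

We now build a matrix $C$ for which the curve $X(\alpha)=P[\alpha C]$ carries out a run of a given network. Fix an even integer $h\ge16\omega$ and a rational number $0<\rho\le1/100$. Put

$$d=h^2,\qquad q=h^3,\qquad\beta_a=(\rho/h)\,d^{1-l}\theta_a\quad(a\in V_l).$$

*Step 1: a multigraph.* Its vertices are the nodes and some additional *helpers*. Its edges are called *links* or *switches*. A loop is counted once among the edges at its vertex.

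- (a) If $W_{ab}<0$, join the pair $\{a,b\}$ by $|W_{ab}|$ links.
- (b) If $W_{ab}>0$, create $W_{ab}$ helpers for the pair $\{a,b\}$. Join each of them to $a$ by $h$ links and to $b$ by $h$ links.
- (c) Give each node $a$ further helpers, each joined to $a$ alone by $h$ links, until it has exactly $h-\lambda_a$ helpers.
- (d) At a helper adjacent to $k\in\{1,2\}$ nodes, place $(d-kh)/2$ loops, which are links.
- (e) At each node, place $q/2$ loops, which are switches.

Every vertex has fewer than $q$ edges.

*Step 2: values.* Switches have value $0$, and the links in (a) have value $1/d$. The links between a node $a$ and its helpers receive a common value, chosen so that the values at $a$ sum to $1+\beta_a$. This common value lies in $[1/(2d),2/d]$. The loops at a helper receive a common value, chosen so that the values at that helper sum to $1$. All link values then lie in $[1/(2d),4/d]$.

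*Step 3: the matrix.* Replace each vertex $v$ by the $q$ indices $(v,i)$, where $i$ is a residue modulo $q$. For each unordered pair $\{v,v'\}$, including $v=v'$, label the edges joining $v$ and $v'$ by distinct residues. The entry of $C$ in position $((v,i),(v',i'))$ is the value of the edge of that pair labeled $i+i'$. It is $-1$ if no such edge exists. Thus row $(v,i)$ contains each edge at $v$ exactly once.

*Step 4: five more indices.* Append indices $0,1,2,3,4$. For distinct $i,j\in\{1,2,3,4\}$, set

$$C_{00}=-\rho/2,\qquad C_{0i}=C_{i0}=1/4,\qquad C_{ii}=3/4,\qquad C_{ij}=-3\rho/2.$$

All entries between these five indices and the others are $-1$.

The matrix $C$ is symmetric. Its order $N$ does not depend on $\rho$ and is polynomial in $h$ and the number of nodes. Its entries lie in $[-1,1]$, so $\|C\|\le N$. In each row, at least $3N/4$ entries equal $-1$, and the positive entries sum to at most $2$.

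Let $S$ consist of the positions of the negative entries of $C$ and the positions of the switches at outputs. Define

$$\sigma(Z)=\sum_{e\in S}Z_e,\qquad I=\Big[\frac1{1+2\rho},\frac1{1-2\rho}\Big]\subset[1-3\rho,1+3\rho].$$

**Lemma 2.4.** *The network has a $(3\omega/h)$-run $s(t)$ with the following properties, where $\alpha=1/(1-\rho t)\in I$. If all outputs satisfy $s_a(t)\ge0$, then $\sigma(X(\alpha))=0$. In every case, each output $a$ satisfies*

$$\sigma(X(\alpha))\ge\tfrac12\rho\,d^{-m-2}[-s_a(t)]_+.$$

*Proof.* Put $\tau=\rho t$. Let $d_a=(h-\lambda_a)(h-1)+\sum_b[-W_{ab}]_+$, so that $|d_a-d|\le2h$. Consider the system

$$d_ap_a+q[p_a]_+-\sum_bW_{ab}p_b=-\beta_a-\lambda_a\tau/h,\tag{8}$$

with one equation for each node. Since $d_a-\omega\ge d/2$, its left side is the gradient of a strongly convex function. Hence it has a unique solution, which depends continuously on $t$. The equation at a node where $|p_a|$ is largest gives $\max_a|p_a|\le2\rho/d$.

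For a helper $H$, summing over its one or two adjacent nodes, define

$$p_H=-\frac1d\Big(\tau+h\sum_{a\sim H}p_a\Big).\tag{9}$$

Then $|p_H|\le3\rho/d$. Give the index $(v,i)$ the potential $p_v$. Give the last five indices the potentials $p_0=\tau/8$ and $p_1=\dots=p_4=-3\tau/8$. We claim that

$$X(\alpha)_{ij}=\alpha[C_{ij}+p_i+p_j]_+.\tag{10}$$

By (7) and symmetry, it suffices to check that every row of $([C_{ij}+p_i+p_j]_+)$ sums to $1-\tau=1/\alpha$.

The bounds on the potentials show that the bracket is positive at every link and negative wherever $C_{ij}=-1$. Since $|t|\le2$, it is also nonpositive at the negative entries of the last diagonal block. The other entries of that block become $(1-\tau)/4$ and $3(1-\tau)/4$. So the last five rows have the required sum.

The row sum at a helper is $1+dp_H+h\sum_{a\sim H}p_a$, which equals $1-\tau$ by (9). At a node $a$, each helper $H$ changes the row sum by

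$$h(p_a+p_H)=(h-1)p_a-\tau/h-p_b,$$

where the last term is present only if $H$ is shared with a node $b$. Each link of type (a) changes it by $p_a+p_b$, and the switches contribute $q[p_a]_+$ in total. The row sum is therefore

$$1+\beta_a-\tau+\lambda_a\tau/h+d_ap_a+q[p_a]_+-\sum_bW_{ab}p_b,$$

which equals $1-\tau$ by (8). This proves (10).

For $a\in V_l$, define $y_a$ and $s_a$ by

$$p_a=-(\rho/h)\,d^{-l}y_a,\qquad s_a=(d_a/d)y_a-h[-y_a]_+.$$

Dividing (8) by $-(\rho/h)d^{1-l}$ gives, with $V_{m+2}=\emptyset$,

$$s_a=\theta_a+\lambda_at+\sum_{b\in V_{l-1}}W_{ab}y_b+d^{-2}\sum_{b\in V_{l+1}}W_{ab}y_b.\tag{11}$$

If $s_a\ge0$, then $y_a=(d/d_a)s_a$. If $s_a<0$, then $y_a=s_a/(h+d_a/d)$. In both cases $|y_a-[s_a]_+|\le3|s_a|/h$ and $|y_a|\le2|s_a|$. Hence (11) shows that $s$ is a $(3\omega/h)$-run.

Finally, (10) vanishes at all negative entries of $C$. At a switch of an output $a$, it equals $2\alpha(\rho/h)d^{-m-1}[-y_a]_+$. This is zero if $s_a\ge0$. It is at least $\frac12\rho d^{-m-2}[-s_a]_+$, because $\alpha\ge1/2$ and $[-y_a]_+\ge[-s_a]_+/(2h)$. □

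We must also control the arc outside $I$. Let $e$ be the position of a switch at an output, and let $e'$ be the position of an entry $-1$ in the same diagonal block. Both belong to $S$. Define the linear function

$$\Lambda(Z)=\sigma(Z)-|S|Z_{e'}+3N^3(Z_e-Z_{e'}).$$

Then $\Lambda(J)=0$. Also $\Lambda(Z)=0$ whenever $Z\in B_N$ and $\sigma(Z)=0$.

**Lemma 2.5.** *Let $\alpha\ge0$, $X=X(\alpha)$ and $\sigma=\sigma(X)$.*

- (i) *If $\sigma<1/2$, then $\operatorname{dist}(\alpha,I)\le8\sigma$.*
- (ii) $\Lambda(X)\ge\min\{\alpha,\sigma\}$.

*Proof.* Three kinds of maps preserve both $C$ and $B_N$:

- transposition;
- shifting all row indices $(v,i)$ to $(v,i+1)$ and all column indices $(v,i)$ to $(v,i-1)$;
- permuting $1,2,3,4$ simultaneously in rows and columns.

They therefore fix $X$. The multiplier pairs for $X$ in (7) form a convex set, invariant under the finite group generated by these maps. By averaging, we may assume that $\pi'=\pi$, that $\pi_{(v,i)}$ does not depend on $i$, and that $\pi_1=\dots=\pi_4$.

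For (i), the sums of rows $0$ and $1$ give

$$(1-\sigma)/4\le X_{01}\le1/4,\qquad3/4-\sigma\le X_{11}\le3/4+\sigma/4.$$

Both entries are positive, so (7) yields

$$2\pi_1=X_{11}-\tfrac34\alpha\ge\tfrac34(1-\alpha)-\sigma,\qquad2\pi_0=\tfrac14\alpha+2X_{01}-X_{11}\ge\tfrac14(\alpha-1)-\tfrac34\sigma.$$

On the other hand,

$$\sigma\ge X_{00}\ge2\pi_0-\alpha\rho/2,\qquad\sigma\ge X_{12}\ge2\pi_1-3\alpha\rho/2.$$

Consequently $\alpha(1-2\rho)\le1+7\sigma$ and $\alpha(1+2\rho)\ge1-3\sigma$, which prove (i).

For (ii), if $X_{e'}=0$ then $\Lambda(X)\ge\sigma$. Otherwise (7) gives $X_e-X_{e'}=\alpha$. Since $J=P[0]$, we have $\|X-J\|\le N\alpha$, and hence $|\sigma-|S|X_{e'}|\le2N^3\alpha$. Thus $\Lambda(X)\ge N^3\alpha\ge\alpha$. □

The next lemma collects what the reductions need. Put

$$\psi(Z)=\tfrac12\|Z-C\|^2,\qquad\psi^*=\min_{B_N}\psi=\psi(X(1)).$$

**Lemma 2.6.** *Apply the construction to the network of Lemma 2.3 with $h=3000m\omega$, and put $\gamma=d^{-m-2}/(36N^2)$. Then $N$ and $\gamma$ do not depend on $\rho$, and all data are computable in time polynomial in the lengths of the formula and of $\rho$. Moreover:*

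- (i) *if the formula is satisfiable, some $\alpha\in[0,2]$ satisfies $\sigma(X(\alpha))=0$ and $\psi(X(\alpha))\le\psi^*+5N^2\rho^2$;*
- (ii) *if it is unsatisfiable, then $\sigma(X(\alpha))\ge\gamma\rho$ for all $\alpha\ge0$;*
- (iii) *in either case, some $Z^0\in B_N$ satisfies $\sigma(Z^0)=0$ and $\psi(Z^0)\le\psi(J)-1$.*

*Proof.* The statements about the data are clear from the construction.

For (i), Lemmas 2.3 and 2.4 give $\alpha\in I$ with $\sigma(X)=0$, where $X=X(\alpha)$. Put $U=X(1)-X$. The projection inequality $\langle X-\alpha C,U\rangle\ge0$ implies

$$\psi(X)-\psi^*=-\langle X-C,U\rangle-\tfrac12\|U\|^2\le|\alpha-1|\,\|C\|\,\|U\|-\tfrac12\|U\|^2\le\tfrac12(3\rho N)^2.$$

For (ii), the same lemmas give $\sigma(X(\alpha))\ge\rho d^{-m-2}/4$ on $I$. The function $\alpha\mapsto\sigma(X(\alpha))$ is $N^2$-Lipschitz. If its value $\sigma$ at some $\alpha\ge0$ is less than $1/2$, Lemma 2.5 (i) therefore yields

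$$(1+8N^2)\sigma\ge\rho d^{-m-2}/4.$$

Hence $\sigma\ge\gamma\rho$. This also holds when $\sigma\ge1/2$.

For (iii), repeat the construction with all $\beta_a=0$ and replace the negative entries by zero. The result is a matrix $Z^0\in B_N$ supported on the positive entries of $C$. Thus $\sigma(Z^0)=0$ and $\langle Z^0,C\rangle\ge0$. Since $\|Z^0\|^2\le N$ and $\langle J,C\rangle\le2-3N/4$, we get $\psi(J)-\psi(Z^0)\ge N/4-2\ge1$. □

## 3. Main Results

We begin with an upper bound. It shows that a finite $c$ reduces the search to a grid, and that convexity permits a coarser grid.

**Theorem 3.1.** *Assume that $\nabla f$ is $L$-Lipschitz on $R^n$, that $1\le\kappa:=cL<\infty$, and that $0<\varepsilon\le\kappa$. Then an $\varepsilon$-exact stepsize can be found by evaluating $f(x(\alpha))$ at no more than $2+3\kappa^2/\varepsilon$ stepsizes. If $f$ is convex on $R^n$, then $2+5\kappa^{3/2}/\varepsilon$ stepsizes suffice.*

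*Proof.* Rescale so that $L=1$ and $c=\kappa$. Put $B=\sqrt{2\kappa}$ in the convex case and $B=\kappa$ otherwise. Let $\delta=\varepsilon/(3B)$, and note that $\delta\le B$. Test the stepsizes $1$, $\kappa$ and all multiples of $\delta$ in $(0,\kappa]$. Their number is within the stated bound.

By Lemma 2.1,

$$\Delta(1)\ge D(1)-\tfrac12\|x(1)-x\|^2\ge\tfrac12D(1),\qquad D(\alpha)\le\max\{1,\alpha\}D(1).\tag{12}$$

Let $\alpha$ be an exact stepsize. We may assume $\alpha>0$, since otherwise $\Delta^*=0$ and the stepsize $1$ is exact by (12). Let $\beta$ be the smallest tested stepsize with $\beta\ge\alpha$. Put

$$r=\|x(\beta)-x(\alpha)\|,\qquad G=\|\nabla f(x(\alpha))-g\|.$$

Since $\langle g,x(\beta)-x(\alpha)\rangle\le0$, the descent inequality gives

$$\Delta^*-\Delta(\beta)\le Gr+\tfrac12r^2.\tag{13}$$

Lemma 2.1 gives $G^2\le\alpha D(\alpha)$ and $r^2\le\delta^2D(\alpha)/\alpha$. Hence $Gr\le\delta D(\alpha)$. If $f$ is convex, [14, Theorem 2.1.5] also gives

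$$G^2\le2\big(f(x(\alpha))-f(x)-\langle g,x(\alpha)-x\rangle\big)=2(D(\alpha)-\Delta^*)\le2D(\alpha),$$

and so $Gr\le\delta\sqrt{2/\alpha}\,D(\alpha)$. We use this second bound when $f$ is convex and $\alpha\ge1$, and the first bound otherwise. By (12), in all cases $Gr\le\delta BD(1)$.

If $\alpha\ge1$, then $r^2\le\delta^2D(1)$. If $\alpha<1$, then $\beta\le1$, and Lemma 2.1 (ii) gives $r^2\le\delta D(1)$. Thus $r^2\le\delta BD(1)$. Substituting in (13) and using (12), we obtain

$$\Delta^*\le\Delta(\beta)+3\delta B\,\Delta(1)=\Delta(\beta)+\varepsilon\Delta(1).$$

The best tested stepsize therefore satisfies (4). □

No adaptive strategy improves the order of these bounds. By a *projection algorithm* we mean one that knows $f,x,c,L,\varepsilon$ and may use randomness and unlimited computation. It learns about $\Omega$ only by asking for $P[y]$ at points $y$ of its choice.

**Theorem 3.2.** *Let $80\le\kappa=cL<\infty$ and $0<\varepsilon\le\kappa/80$. There is a convex quadratic $f$ on $R^5$, with $L$-Lipschitz gradient, for which the following holds. Suppose that a projection algorithm makes at most $Q$ projections and, for every compact convex $\Omega\ni0$, returns an $\varepsilon$-exact stepsize at $x=0$ with probability at least $1/2$. Then*

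$$Q\ge\frac{\kappa^{3/2}}{3000\,\varepsilon}-2.$$

*For a suitable nonconvex quadratic with $L$-Lipschitz gradient, the same assumption implies $Q\ge\kappa^2/(13000\,\varepsilon)-2$.*

*Proof.* Rescale so that $L=4$ and $c=5R$, where $R=\kappa/20\ge4$. Then $\varepsilon\le R/4$. In the two cases take, respectively,

$$f(z)=-z_1+(z_2-z_5)^2,\quad w=2\varepsilon/\sqrt R,$$

$$f(z)=-z_1+z_2^2-z_1z_5,\quad w=2\varepsilon/R.$$

Both gradients are $4$-Lipschitz and equal $-e_1$ at the origin.

Let $\Omega_0=K\times[0,w]$. By Lemma 2.2, its arc consists of points $(\Gamma(r),0)$. At such a point the decrease is $r-\varphi(r)^2\le1$.

Put $M=\lfloor R/(8w)\rfloor$; if $M=0$ there is nothing to prove. For $j=1,\dots,M$, let $r_j=R/2+4wj\le R$ and

$$\Omega_j=\{(z',z_5)\in\Omega_0\mid\langle\nu(r_j),z'-\Gamma(r_j)\rangle\le w(z_5-w)\}.$$

By (5), every point of $\Omega_0\setminus\Omega_j$ satisfies $|z_1-r_j|<2w$. Hence the removed sets $\Omega_0\setminus\Omega_j$ are pairwise disjoint, and none contains the origin.

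The point $(\Gamma(r_j),w)$ belongs to $\Omega_j$ and satisfies the added constraint with equality. The outer normal of that constraint is

$$(\nu(r_j),-w)=A(r_j)e_1-(\Gamma(r_j),w).$$

So this point lies on the arc of $\Omega_j$, at the stepsize $A(r_j)\le c$. In the convex case $\varphi(r_j)>\sqrt R/2\ge w$, and the decrease there is

$$1+2w\varphi(r_j)-w^2\ge1+w\varphi(r_j)>1+\varepsilon.$$

In the nonconvex case it is $1+wr_j>1+\varepsilon$. Thus an $\varepsilon$-exact stepsize for $\Omega_j$ must give a decrease greater than $1$.

Fix the random choices of the algorithm and run it on $\Omega_0$. Its $Q$ answers, together with the arc point of the returned stepsize, meet at most $Q+1$ of the removed sets. A projection onto $\Omega_0$ that lies in $\Omega_j$ is also the projection onto $\Omega_j$. For every other $j$, therefore, the run on $\Omega_j$ is identical and ends with a decrease of at most $1$.

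Averaging over $j$ and over the random choices gives $(Q+1)/M\ge1/2$. Since $M=\lfloor R^{3/2}/(16\varepsilon)\rfloor$ in the first case and $M=\lfloor R^2/(16\varepsilon)\rfloor$ in the second, the bounds follow. □

The failure argument covers every returned stepsize $\alpha\ge0$. Letting $R$ grow, we see that for $c=\infty$ no fixed number of projections guarantees any fixed fraction of the exact decrease, even for a fixed convex quadratic in five variables.

We now turn to the explicit set $\Omega=B_N$, with rational data in binary encoding. We use the fact that a convex quadratic program, and in particular a projection onto $B_N$, can be solved exactly in polynomial time [10].

Both objectives below satisfy $\nabla f(J)=J-C$. Since $\langle J,Z\rangle$ is constant on $B_N$, their arc from $x=J$ is

$$x(\alpha)=P[(1-\alpha)J+\alpha C]=X(\alpha).\tag{14}$$

**Theorem 3.3.** *Given a 3-CNF formula and a positive integer $k$ in unary, one can construct in polynomial time an integer $N$, independent of $k$, and a strongly convex quadratic $f$ on $R^{N\times N}$ with the following properties. Its Hessian is the identity plus a matrix of rank one. For $\Omega=B_N$ and $x=J$, the gap $G=f(J)-\min_\Omega f$ is at least $1$, and:*

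- (i) *if the formula is satisfiable, then $\Delta(\alpha)\ge(1-2^{-k})G$ for some $\alpha\in[0,2]$;*
- (ii) *if it is unsatisfiable, then $\Delta(\alpha)\le2^{-k}$ for all $\alpha\ge0$.*

*Consequently, for any fixed $c\in(0,\infty]$ and integer $p\ge1$, it is NP-hard to find a stepsize with $\Delta(\alpha)\ge2^{-N^p}\Delta^*$ for strongly convex quadratics on $B_N$ at $x=J$.*

*Proof.* Use Lemma 2.6 with $\rho=2^{-k}/(100N)$, and set

$$f(Z)=\psi(Z)+\frac M2\Lambda(Z)^2,\qquad M=\frac{2^{k+1}N^4}{(\gamma\rho)^2}.$$

Since $\Lambda(J)=0$, (14) applies. Also $\Lambda(Z^0)=0$, so Lemma 2.6 (iii) gives $G\ge1$.

In the satisfiable case, take $\alpha$ from Lemma 2.6 (i). Then $\Lambda(X(\alpha))=0$. Since $\min_\Omega f\ge\psi^*$,

$$G-\Delta(\alpha)=f(X(\alpha))-\min_\Omega f\le5N^2\rho^2\le2^{-k}G.$$

In the unsatisfiable case, fix $\alpha\ge0$ and put $r=\min\{\alpha,\gamma\rho\}$. Lemmas 2.5 (ii) and 2.6 (ii) give $\Lambda(X(\alpha))\ge r$. We have $\|J-C\|\le2N$ and $\|X(\alpha)-J\|\le N\alpha$. Convexity and nonnegativity of $\psi$ therefore imply

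$$\psi(J)-\psi(X(\alpha))\le2N^2\min\{\alpha,1\}\le\frac{2N^2r}{\gamma\rho}.$$

Hence

$$\Delta(\alpha)\le\frac{2N^2r}{\gamma\rho}-\frac M2r^2\le\frac{2N^4}{M(\gamma\rho)^2}=2^{-k}.$$

For the last assertion, let $c\ge2$ and take $k=N^p+2$. A stepsize with the stated guarantee has $\Delta(\alpha)>2^{-k}$ exactly when the formula is satisfiable. One projection decides this inequality. If $c<2$, first multiply $f$ by a fixed integer at least $2/c$, which only rescales stepsizes and decreases. □

The objective in Theorem 3.3 is very ill conditioned. For $f=\psi$, in contrast, the stepsize $\alpha=1$ is exact and solves (1). The final result shows that exponentially small perturbations of this trivial case already make the exact rule intractable.

**Theorem 3.4.** *Fix $c\in[2,\infty]$ and an integer $p\ge1$. For $\Omega=B_N$ and $x=J$, computing an exact stepsize is NP-hard even for quadratics whose Hessian has all its eigenvalues in $[1-2^{-N^p},1]$.*

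*Proof.* Put $\mu=2^{-N^p}/N^2$ and use Lemma 2.6 with $\rho=\mu\gamma/(10N^2)$. Set

$$f(Z)=\psi(Z)-\frac\mu2\big(\sigma(Z)-\sigma(J)\big)^2.$$

The Hessian has eigenvalues $1$ and $1-\mu|S|\ge1-2^{-N^p}$, and (14) applies.

On $B_N$ we have $0\le\sigma(Z)\le N$, while $\sigma(J)=|S|/N\ge3N/4$. With $f_0=\psi^*-\mu\sigma(J)^2/2$, it follows that

$$f(Z)-f_0=\psi(Z)-\psi^*+\mu\sigma(Z)\big(\sigma(J)-\tfrac12\sigma(Z)\big)\ge\mu\sigma(Z).$$

If the formula is unsatisfiable, Lemma 2.6 (ii) gives $f(x(\alpha))\ge f_0+\mu\gamma\rho$ for all $\alpha\ge0$. If it is satisfiable, Lemma 2.6 (i) gives an $\alpha\le2$ with

$$f(x(\alpha))\le f_0+5N^2\rho^2=f_0+\tfrac12\mu\gamma\rho.$$

The number $f_0$ is computable in polynomial time. Evaluating $f$ at the point reached by an exact step therefore decides satisfiability. □

## 4. Concluding Remarks

For a quadratic objective on a rational polytope, Theorem 3.1 finds an $\varepsilon$-exact stepsize in time polynomial in the input length, $cL$ and $1/\varepsilon$. Unless P = NP, neither parameter can be replaced by its logarithm. For $cL$ this is Theorem 3.3. For $1/\varepsilon$ it follows from the proof of Theorem 3.4, where $\Delta^*\le3N^2$ and the two cases are separated by $\mu\gamma\rho/2$. Theorem 3.1 also explains why the first reduction needs a very large $cL$ and the second a very small separation.

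These results bear on the choice of $c$. For convex $f$ and $\kappa=cL\ge1$, (12) gives $\Delta^*\le D(c)\le2\kappa\Delta(1/L)$. So the exact search gains at most a factor $2\kappa$ over the fixed stepsize $1/L$, at a worst-case cost of order $\kappa^{3/2}/\varepsilon$ projections.

In the convex case it is cheaper, in projections, to leave the arc. An exact point $z$ satisfies $\|z-x\|^2\le cD(c)\le2c\kappa\Delta^*$. The accelerated iterates of [1], started at $x$, satisfy $f(x^k)-f(z)\le2L\|z-x\|^2/(k+1)^2$; the proof there applies to any feasible comparison point. For $\varepsilon\le1$, they thus achieve a decrease of $\Delta^*/(1+\varepsilon)$ within $\lceil3\kappa/\sqrt\varepsilon\,\rceil$ projections and gradient evaluations.

All our lower bounds concern the worst case of a single search, and they do not affect the special sets treated in [2, 8, 9]. We have not determined the optimal number of projections for nonconvex sets, or for short searches with $cL<1$.
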